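\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\fX}{\mathfrak{X}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A note on the minimax cost of conditional PAC routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study routing between a fast model and an expert when the risk must be at most $\alpha$ on every set of mass at least $\delta$ in a family of VC dimension $d$.
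Zeng and Jing bounded the expert usage of a threshold router for this problem under separation, margin and small-set conditions.
We construct a randomized router that needs none of these conditions.
It competes both with their threshold oracle and with the best valid mixture of any $M$ given routers.
With $n$ calibration points and confidence $1-\gamma$, its excess expert usage is at most a universal constant times
\[
\sqrt{\frac{\log M}{n\alpha}}+\sqrt{\frac{d\log\{e/(\alpha\delta)\}+\log(1/\gamma)}{n\alpha\delta}},
\]
and we prove a matching minimax lower bound.
The upper bound extends to VC classes of routers.
The complexity of the routing class is not divided by $\delta$, although the sets may overlap arbitrarily.
No algorithm that only mixes the given routers with the expert can achieve this.
\end{abstract}

\section{Introduction}

A large language model system can save much of its inference cost by answering easy queries with a fast model and keeping an expert model for the rest.
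PAC reasoning~\citep{zeng2025pac} calibrates such a router so that its average loss is controlled under every query distribution.
Since an average can hide a difficult subpopulation, \citet{zengjing} proposed a {\bf restricted conditional} guarantee, analogous to that of \citet{barber2021} for prediction sets.
It requires risk at most $\alpha$ on all sets of mass at least $\delta$ in a fixed family.
They proved that a threshold router meets this requirement.
Under three further conditions, they bounded its excess expert usage over a threshold oracle by $O\{(\log n/n)^{\beta/2}\}$, where $\beta$ is a margin exponent.
They also asked whether richer routing classes can be handled.

Related guarantees are available for partitions~\citep{huang2026}, for hierarchies~\citep{salem2026}, and, on average over the calibration sample, for finitely many overlapping groups~\citep{aldirawi2026}.
The closest minimax result we know is that of \citet{kalan2026} on abstention under two class-conditional constraints.
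It is sharp up to logarithms, with constants depending on the error levels and class masses.
In constrained learning, \citet{woodworth2017} and \citet{cotter2019} use a second sample to make the constraint violation independent of model complexity.
Their bounds on the objective still rest on uniform convergence of each constraint over the model class.
In the present problem, that argument divides the complexity of the routing class by $\delta$.

This note determines the minimax excess expert usage.
We first prove a lower bound with two terms, one for choosing a router and one for certifying it on the conditioning sets.
Only the second involves the factor $1/\delta$.
We then construct a {\bf thinned router} that attains this bound up to a universal constant for finite routing classes, including the threshold problem of \citet{zengjing}.
For VC routing classes it loses at most a factor $\sqrt{\log\{e/(\alpha\delta)\}}$ in the first term.
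The idea is to let a fitted router overfit on small sets and then to repair it by deferring slightly more often in selected places.
Proofs are collected in the Supplementary Material at the end of the note.

\section{PAC routing}
\label{sec:setup}

Let $X\in\cX$ be the input seen by the router, and let $L\in[0,1]$ be the loss from using the fast model.
In \citet{zengjing}, $L=\ind\{\ell(\tilde f(X),f(X))>\epsilon\}$ for a fast model $\tilde f$, an expert $f$ and a loss function $\ell$.
We allow any joint law $P$ of $(X,L)$, which also covers stochastic decoding.
The calibration sample consists of $n$ independent draws from $P$.
We write $P\varphi$ for the expectation of a function $\varphi$, and $P(A)$ for the probability that $X\in A$.
All suprema and selections below are assumed measurable.

A router is a function $h:\cX\to[0,1]$ giving the probability of using the fast model.
Its expert usage is $U(h)=1-Ph$.
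Fix $\alpha,\delta,\gamma\in(0,1)$ and a family $\fX$ of subsets of $\cX$ with VC dimension at most $d$, where $d\ge1$.

\begin{definition}[Restricted conditional PAC (RCPAC) efficiency]
A router $h$ is \emph{$\delta$-valid} if
\[
P(Lh\ind_A)\le\alpha P(A)\qquad\text{for all }A\in\fX\text{ with }P(A)\ge\delta.
\]
An algorithm is \emph{RCPAC efficient} if, under every $P$, its output is $\delta$-valid with probability at least $1-\gamma$.
\end{definition}

For binary routers and losses, this is the requirement of \citet{zengjing}.
We compare expert usage with two benchmarks.
The first is their threshold oracle.
For a fixed score $s:\cX\to\mathbb R$, put
\begin{align*}
\tau^\star(A)&=\sup\{\tau\in\mathbb R:P(L\ind_A\ind\{s<\tau\})\le\alpha P(A)\},\\
h^\star_\delta(x)&=\ind\{s(x)<\tau^\star(A)\text{ for all }A\in\fX\text{ with }x\in A,\ P(A)\ge\delta\}.
\end{align*}
This router is $\delta$-valid.
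Their version defers at points covered by no set of mass at least $\delta$, so its usage is at least $U(h^\star_\delta)$.

The second benchmark is a routing class $\cH$.
We assume that $\cH$ is a union of $M\ge1$ classes of pseudo-dimension at most $D\ge0$.
Thus $D=0$ describes $M$ arbitrary routers, and $M=1$ includes any binary class of VC dimension $D$.

\begin{definition}[Oracle usage]
The oracle usage at mass level $\delta$ is
\[
U^\star_\delta=\inf\bigl\{U(h):h\in\{h^\star_\delta\}\cup\conv(\cH\cup\{0\}),\ h\text{ is $\delta$-valid}\bigr\}.
\]
\end{definition}

\begin{remark}
\label{rem:gap}
The second benchmark can be far stronger than the first.
Let $X$ be uniform on $[0,1]$, $s(x)=x$, $A=[0,2\alpha]$, $L=\ind_A(X)$ and $\fX=\{\cX,A\}$, with $\delta\le2\alpha<1$.
Then $\tau^\star(\cX)=\alpha$ and $\tau^\star(A)=2\alpha^2$, so $U(h^\star_\delta)=1-2\alpha^2$.
Deferring exactly on $A$ has zero risk and usage $2\alpha$.
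\end{remark}

Throughout, we write
\[
\zeta=\log\frac{e}{\alpha\delta},\qquad
\Delta_n=\sqrt{\frac{D\zeta+\log M}{n\alpha}}+\sqrt{\frac{d\zeta+\log(1/\gamma)}{n\alpha\delta}}.
\]

\section{Limits of restricted conditional PAC efficiency}
\label{sec:lower}

We begin with the excess usage that no valid algorithm can avoid.

\begin{theorem}[Minimax lower bound]
\label{thm:lower}
There are universal constants $c,d_0>0$ with the following property.
Let $\alpha,\delta\le1/8$, $\gamma\le1/32$ and $d\ge d_0$, and let $n,D,M$ be arbitrary.
\begin{enumerate}
\item[(a)] There are $\cX,\fX,\cH$ as in Section~\ref{sec:setup} such that, for every score and every RCPAC efficient algorithm, some law $P$ gives
\[
U(\hat h)-U^\star_\delta\ge c\min\left\{1,\ \sqrt{\frac{D+\log M}{n\alpha}}+\sqrt{\frac{d\zeta+\log(1/\gamma)}{n\alpha\delta}}\right\}
\]
with probability at least $1/4$, where $\hat h$ is the output.
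\item[(b)] For algorithms whose output lies in $\conv(\cH\cup\{0\})$, the same statement holds with right-hand side $c\min\{1,\sqrt{(D+\log M)/(n\alpha\delta)}\}$.
\end{enumerate}
In both parts, every set in $\fX$ has mass at least $\delta$ under $P$.
\end{theorem}

\begin{remark}
The second term in (a) already arises against the threshold oracle alone, with $L$ a known binary function of $X$.
It therefore applies to the exact model of \citet{zengjing}.
The constructions for the first term and for (b) use a loss that is random given $X$.
\end{remark}

\section{Restricted conditional PAC routing at the minimax rate}
\label{sec:upper}

By Theorem~\ref{thm:lower}(b), reaching the rate in part (a) requires routers outside $\conv(\cH\cup\{0\})$.
We now construct the {\bf thinned router}.
Put $\eta=C_\star\Delta_n$ for a large universal constant $C_\star$.
If $\eta>1/100$, return $\hat h=0$, which always uses the expert.
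Otherwise take four disjoint blocks of $m=\lfloor n/4\rfloor$ observations, with empirical measures $P_1,\dots,P_4$.

\emph{Step 1: screening.}
Let $p_A=P_1(A)$ and $\hat\fX=\{A\in\fX:p_A\ge(1-2\eta)\delta\}$.
If $\hat\fX$ is empty, return $\hat h=1$.
For $A\in\hat\fX$, put $a_A=\ind_A/p_A$, so that $a_A\le2/\delta$.
Following the threshold construction of \citet{zengjing}, define
\begin{align*}
\hat\tau(A)&=\sup\{\tau\in\mathbb R:P_1(L\ind_A\ind\{s<\tau\})\le(1+7\eta)\alpha p_A\},\\
h_1(x)&=(1+14\eta)^{-1}\ind\{s(x)<\hat\tau(A)\text{ for all }A\in\hat\fX\text{ with }x\in A\}.
\end{align*}

\emph{Step 2: fitting.}
Let $\cG=\cH\cup\{0,h_1\}$.
Choose $\tilde h\in\conv(\cG)$ to maximize $P_2h$, to within $\eta$, subject to
\begin{equation}
P_2(Lh\,a_A)\le(1+7\eta)\alpha\qquad\text{for all }A\in\hat\fX.
\label{eq:fit}
\end{equation}
Write $Z=L\tilde h(X)$.

\emph{Step 3: choosing representatives.}
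Select a set $B\in\hat\fX$ with the largest value of $P_3\{(Z-\alpha)\ind_B\}$.
Discard every $A$ with $P_3(A\triangle B)\le\alpha\delta^2$, and repeat on the remaining sets until none is left.
Let $\cB$ be the finite family of selected sets.

\emph{Step 4: thinning.}
Put $\nu=\eta\delta/2$ and $W_1(B)=1$ for $B\in\cB$.
For the observations $(X_t,Z_t)$, $t=1,\dots,m$, of the fourth block, set
\[
\lambda_t=\frac{\sum_{B}W_t(B)a_B}{\sum_BW_t(B)},\qquad
w_t=\frac1{1+\eta\lambda_t},\qquad
W_{t+1}(B)=W_t(B)\{1+\nu Z_tw_t(X_t)a_B(X_t)\}.
\]
With $\bar w=m^{-1}\sum_{t=1}^mw_t$, return
\[
\hat h=\frac{\tilde h\,\bar w}{1+85\eta}.
\]

Several ingredients are borrowed.
The weight update is the Prod rule of \citet{cesa2007}.
The transform $\lambda\mapsto\lambda/(1+\eta\lambda)$ is that of implicit exploration in bandit problems~\citep{kocak2014,neu2015}.
Correcting a fitted rule on fresh data follows \citet{woodworth2017}, and a final rescaling for exact feasibility appears in \citet{kalan2026}.

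\begin{theorem}[Validity and oracle usage of the thinned router]
\label{thm:upper}
There is a universal constant $C_\star$ for which the thinned router is RCPAC efficient for every $n$.
If $\eta=C_\star\Delta_n\le1/100$, then under every $P$, with probability at least $1-\gamma$, the router $\hat h$ is $\delta$-valid and
\[
U(\hat h)\le U^\star_{\delta'}+108\,C_\star\Delta_n,\qquad\delta'=(1-4\eta)\delta.
\]
\end{theorem}

When $\eta>1/100$, the excess $108\eta$ is larger than one, so nothing is lost by excluding that case.
We have $U^\star_{\delta'}=U^\star_\delta$ unless some set has mass in $[\delta',\delta)$.
In particular, equality holds for the laws in Theorem~\ref{thm:lower}.
In the parameter range of that theorem, the minimax excess usage is therefore of exact order $\min\{1,\Delta_n\}$ whenever $D\le d/\delta$, which includes every finite class.

\begin{remark}
The fitted router $\tilde h$ may be far from valid, because a set of mass $\delta$ can contain fewer observations than the dimension of $\cH$.
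Step 4 may defer heavily on such a set.
Its total cost is nevertheless at most $2\eta$, since $1-w_t\le\eta\lambda_t$ and $P\lambda_t\le2$.
For example, take $\log M=1/\delta=\sqrt n$ with $\alpha,\gamma,d$ fixed.
The excess usage is then $O(n^{-1/4}\sqrt{\log n})$, while the algorithms in Theorem~\ref{thm:lower}(b) have constant excess in the worst case.
\end{remark}

\begin{remark}
\label{rem:compare}
Theorem 3 of \citet{zengjing} gives excess usage $C_0(2\eta_n/\lambda_0)^\beta$ over the threshold oracle.
Here $\eta_n$ is of order $\sqrt{\{d_s\log(en)+\log(4/\gamma)\}/(n\delta)}$, where $d_s$ is at least the VC dimension of $\fX$.
The constant $\lambda_0$ comes from a separation condition, and $(C_0,\beta)$ from a margin condition.
That theorem also assumes that sets of mass below $\delta$ are unlikely to affect the fitted threshold.
We show in the Supplementary Material that its hypotheses force $\beta\le1$ and $C_0(2\eta_n/\lambda_0)^\beta\ge2\delta\eta_n$ as soon as one set has mass at least $\delta$.
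For fixed parameters, that bound is thus never of smaller order than $\sqrt{\log n/n}$.
Theorem~\ref{thm:upper} gives order $n^{-1/2}$ under every distribution.
\end{remark}

Randomization at test time can be removed when the inputs are diffuse.

\begin{proposition}[Deterministic routing]
\label{prop:round}
Suppose that $\eta\le1/100$ and that $\cX$ has a known countable partition into cells of mass at most $\alpha\delta/n$.
Draw one independent uniform variable on $[0,1]$ for each cell, and let $\xi(x)$ be the variable of the cell containing $x$.
With probability at least $1-\gamma$ over the sample and these variables, the binary router $\ind\{\xi(x)<(1-\eta)\hat h(x)\}$ is $\delta$-valid and has usage at most $U^\star_{\delta'}+110\eta$.
\end{proposition}

\subsection{Group-conditional special case}

With finitely many groups, we can compete with the best joint choice of thresholds.
Remark~\ref{rem:gap} shows that this can be much better than calibrating each group separately.

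\begin{corollary}[Jointly optimal group thresholds]
\label{cor:group}
Let $\fX=\{G_1,\dots,G_K\}$ consist of $K\ge2$ possibly overlapping groups, each of mass at least $\delta$.
Let $\cH$ consist of the routers $\ind\{s(x)<\tau_k\text{ whenever }x\in G_k\}$ for $\tau\in[-\infty,\infty]^K$.
With probability at least $1-\gamma$, the thinned router has conditional risk at most $\alpha$ on every group, and its usage exceeds that of every valid member of $\conv(\cH)$ by at most a universal constant times
\[
\sqrt{\frac{K\zeta}{n\alpha}}+\sqrt{\frac{\zeta\log K+\log(1/\gamma)}{n\alpha\delta}}.
\]
\end{corollary}

\subsection{Local guarantees and limits}

\begin{corollary}[Shrinking neighborhoods]
\label{cor:local}
Fix $\alpha,\gamma,p$, and let $\fX$ be the family of all closed Euclidean balls in $\mathbb R^p$.
Let $\delta_n\to0$, and let $\cH_n$ have pseudo-dimension $D_n$, with $(D_n+\delta_n^{-1})\log(1/\delta_n)=o(n)$.
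With probability at least $1-\gamma$, the thinned router has conditional risk at most $\alpha$ on every ball of mass at least $\delta_n$, and
\[
U(\hat h)-U^\star_{\delta_n'}\le O\left(\sqrt{\frac{(D_n+\delta_n^{-1})\log(1/\delta_n)}{n}}\right),\qquad\delta_n'=\{1-o(1)\}\delta_n.
\]
\end{corollary}

\begin{remark}
In general, neither randomization nor the change from $\delta$ to $\delta'$ can be dropped from Theorem~\ref{thm:upper}.
Take $\cX=\{0,1\}$, $L=X$ and $\cH=\{1\}$, and fix any $n$.

First let $\fX=\{\cX\}$.
If $P(X=1)>\alpha$, an RCPAC efficient algorithm with binary output must defer at $1$ with probability at least $1-\gamma$.
By continuity of the sample law, this remains true at $P(X=1)=\alpha$, where the oracle usage is zero.
The excess is then at least $\alpha$.

Next let $\fX=\{\cX,\{1\}\}$ and $\delta\le\alpha$.
At $P(X=1)=\delta$, validity requires $\hat h(1)\le\alpha$.
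As $P(X=1)$ increases to $\delta$, this event has probability at least $1-\gamma-o(1)$, while $U^\star_\delta=0$.
The excess over $U^\star_\delta$ is then at least $(1-\alpha)\delta-o(1)$.
\end{remark}

\section{Conclusion}

The cost of restricted conditional PAC routing has two parts.
Certification is governed by the $n\delta$ observations in the smallest protected set, while the choice of a router draws on all $n$ observations.
Input-dependent thinning attains both terms without separation or margin conditions, and it extends the guarantee to general VC routing classes.
Two questions remain open.
We do not know whether the factor $\zeta$ multiplying $D$ is necessary when $D$ is much larger than $d/\delta$.
We have also not studied the computational cost of the construction for infinite families.

\section*{Supplementary Material}

The letters $c$ and $C$ denote positive universal constants that do not depend on $C_\star$.

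\subsection*{S1. Proof of Theorem~\ref{thm:lower}}

It suffices to give a separate construction for each of the terms involving $D+\log M$, $\log(1/\gamma)$ and $d\zeta$, and to use the one with the largest term.
Probabilities include any internal randomness of the algorithm.
We use the Bernoulli bound $\mathrm{KL}(u\|v)\le(u-v)^2/\{v(1-v)\}$.

\paragraph{The routing class, and part (b).}
This is Assouad's argument on paired points; \citet{kalan2026} use a related construction.
Assume $r=D+\lfloor\log_2M\rfloor\ge1$, since the term vanishes otherwise.
Let $A=\{1,\dots,r\}\times\{\pm1\}$, $\cX=\{0\}\cup A$ and $\fX=\{A\}$.
For $\sigma\in\{\pm1\}^r$, let $h_\sigma$ be the indicator of $\{0\}\cup\{(i,\sigma_i):i\le r\}$.
Fixing the last $\lfloor\log_2M\rfloor$ signs divides $\cH=\{h_\sigma\}$ into at most $M$ classes of dimension $D$.

Give $A$ mass $p\in\{\delta,1\}$, spread uniformly, and put $t=\min\{1,\sqrt{r/(32np\alpha)}\}$.
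Under $P_\sigma$, the loss is zero at $0$.
It is Bernoulli with mean $2\alpha$ at $(i,\sigma_i)$ and with mean $2\alpha(1+t)$ at $(i,-\sigma_i)$.
Thus $h_\sigma$ is $\delta$-valid.

Let $a$ be the average of $\hat h$ on $A$, and put $y=1/2-a$ and $z=(2r)^{-1}\sum_i\hat h(i,-\sigma_i)$.
The conditional risk of $\hat h$ is $2\alpha(a+tz)$, so validity means $y\ge tz$.
Define
\[
\xi_\sigma=\frac1r\sum_{i=1}^r\frac{1+\hat h(i,-\sigma_i)-\hat h(i,\sigma_i)}2=y+2z\in[0,1].
\]
Validity implies $y\ge t\xi_\sigma/3$.

Flipping $\sigma_i$ replaces the $i$th summand by one minus itself.
The two sample laws have divergence at most $4np\alpha t^2/r\le1/8$, and hence total variation distance at most $1/4$.
Averaging over $\sigma$ shows that $\E_\sigma\xi_\sigma\ge3/8$ for some $\sigma$, so $\Prob_\sigma(\xi_\sigma\ge1/8)\ge2/7$.
Consequently $y\ge t/24$ with probability at least $2/7-\gamma\ge1/4$.

For $p=1$, we have $U(\hat h)-U(h_\sigma)=y$, which gives the first term of (a).
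For (b), take $p=\delta$.
Every $\hat h\in\conv(\cH\cup\{0\})$ satisfies $\hat h(0)=2a$, so $U(\hat h)-U(h_\sigma)=(2-\delta)y$.
This proves (b).

\paragraph{A common model for the other two terms.}
Choose a power of two $N$ with $q=(1-\delta)/N\in[4\alpha\delta,8\alpha\delta)$.
Then $N\ge8$ and $\zeta\le3\log N$.
Put $\pi=\alpha+\alpha\delta/q\in[1/8,3/8]$.
For an integer $b\ge1$, let $\Omega=\{1,\dots,b\}\times\F_N$, where $\F_N$ is the field with $N$ elements.
Set
\[
\cX=\{0\}\cup(\Omega\times\{0,1\}),\qquad L(0)=0,\qquad L(\omega,l)=l.
\]
For $J\in\F_N^b$, define
\[
S_J=\{(i,J_i):i\le b\},\qquad A_J=\{0\}\cup(S_J\times\{0,1\}),\qquad e_J=\frac{N\ind_{S_J}-1}{N-1}.
\]
All laws below give mass $\delta$ to $0$ and mass $q/b$ to each cell $\{\omega\}\times\{0,1\}$.
Given $\omega$, the label $l$ has mean $\pi$ under $P_0$ and mean $\pi\{1+te_J(\omega)\}$ under $P_J$, where $0<t\le1/2$.

Since $\pi q=\alpha(\delta+q)$, the router $h=1$ has conditional risk exactly $\alpha$ on every $A_J$ under $P_0$.
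Hence $h^\star_\delta=1$ and $U^\star_\delta=0$ for any family of such sets, any score and any $\cH$.
Write $g(\omega)=1-\hat h(\omega,1)$, and let $\bar g$ and $\bar g_J$ be its averages over $\Omega$ and $S_J$.
Under $P_0$,
\begin{equation}
U(\hat h)\ge(1-\delta)\pi\bar g\ge\bar g/10.
\label{eq:nullusage}
\end{equation}
Under $P_J$, validity on $A_J$ means $(1+t)(1-\bar g_J)\le1$.
Therefore
\begin{equation}
\Prob_J(\bar g_J<t/2)\le\gamma\qquad\text{whenever }A_J\in\fX.
\label{eq:altvalid}
\end{equation}

The likelihood ratio of one observation under $P_J$ relative to $P_0$ is $1$ at $0$ and $1+te_J(\omega)(l-\pi)/(1-\pi)\ge1/2$ elsewhere.
Let $R_J$ be the likelihood ratio of the sample, and put $I=nqt^2$.
Direct calculation gives
\begin{equation}
\E_0(R_JR_{J'})=(1+\chi\rho_{JJ'})^n,\qquad
\rho_{JJ'}=\frac1b\sum_{i=1}^b\frac{N\ind\{J_i=J_i'\}-1}{N-1},
\label{eq:second}
\end{equation}
where $\chi=(1-\delta)\pi t^2/\{(1-\pi)(N-1)\}\le qt^2$.

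\paragraph{The confidence term.}
Take $b=1$ and let $\fX$ contain all the sets $A_J$.
Its VC dimension is one.
Choose the largest $t\le1/2$ with $I\le\log(1/\gamma)/11$.
Suppose that $\Prob_0(\bar g\le t/4)>1/2$.
On this event at least half of the indices $J$ have $\bar g_J<t/2$, so $\Prob_0(\bar g_J<t/2)\ge1/4$ for some $J$.
The one-observation ratio has mean one and variance $\chi$, and it is at least $1/2$, so $\E_0R_J^{-1}\le(1+2\chi)^n$.
Cauchy--Schwarz and \eqref{eq:altvalid} now give
\[
1/16\le\gamma e^{2I}\le\gamma^{9/11}<1/16,
\]
a contradiction.
By \eqref{eq:nullusage}, $U(\hat h)\ge t/40$ with probability at least $1/2$ under $P_0$.
This gives the term involving $\log(1/\gamma)$.

\paragraph{The dimension term.}
Take $b=(dN)^3$ and the largest $t\le1/2$ with $I\le\frac12d\log N$.
In particular, $I\le dN/4$.
We construct a family for which the data single out no cell as especially likely to lie in the perturbed set.
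The argument is a second-moment form of soft covering~\citep{wyner1975}.

Choose $G\in\F_N^{b\times d}$ and $z\in\F_N^b$ uniformly and independently.
Put $J^u=Gu+z$ and $\fX=\{A_{J^u}:u\in\F_N^d\}$.
Membership of a given point in $A_{J^u}$ is an affine condition on $u$.
If $x_1,\dots,x_r$ are shattered, the affine spaces $\{u:x_1,\dots,x_j\in A_{J^u}\}$, $0\le j\le r$, are nonempty and strictly decreasing.
Thus $\fX$ has VC dimension at most $d$.

Define
\[
T=N^{-d}\sum_uR_{J^u},\qquad T_\omega=N^{1-d}\sum_uR_{J^u}\ind\{\omega\in S_{J^u}\}.
\]
Let $\bar T$ and $\bar T_\omega$ be their expectations over $(G,z)$ with the sample held fixed.
The vectors $J^u$ are uniform and pairwise independent, and $\E_0R_J^2\le e^I\le N^{d/2}$.
Taking expectations over both $(G,z)$ and an independent sample from $P_0$, we obtain
\begin{equation}
\E(T-\bar T)^2\le N^{-d/2},\qquad
\sum_{\omega}\E(T_\omega-\bar T_\omega)^2\le bN^{2-d/2}=d^3N^{5-d/2}.
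\label{eq:code}
\end{equation}
For independent uniform $J,J'$, the variable $\rho_{JJ'}$ is an average of $b$ independent centered variables in $[-1,1]$.
Hoeffding's lemma and \eqref{eq:second} give
\begin{equation}
\E_0(\bar T-1)^2\le e^{I^2/(2b)}-1\le e^{1/(dN)}-1.
\label{eq:mixture}
\end{equation}

Let $r_\omega$ be the likelihood ratio of the labels observed in cell $\omega$ under mean $\pi_+=\pi(1+t)$ relative to mean $\pi_-=\pi\{1-t/(N-1)\}$.
Then $R_J$ is $\prod_ir_{(i,J_i)}$ times a factor not depending on $J$.
Hence
\begin{equation}
\bar T_{(i,y)}=\bar T\,\frac{r_{(i,y)}}{N^{-1}\sum_{y'}r_{(i,y')}}.
\label{eq:posterior}
\end{equation}
Under $P_0$, $\log r_\omega$ is a sum of $n$ independent terms.
Each has absolute value at most $2t\le1$ and is nonzero with probability at most $q/b$.
Their second moments therefore sum to at most $4I/b\le v$, where $v=(dN)^{-2}$.
Also $|\E_0\log r_\omega|\le I/b\le1$, because $\mathrm{KL}(\pi\|\pi_\pm)\le t^2$.
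For $\theta\ge0$, Bennett's bound gives
\[
\E_0\exp\{\pm\theta(\log r_\omega-\E_0\log r_\omega)\}\le\exp\{v(e^\theta-1-\theta)\}.
\]
Taking $e^\theta=1/v$ and a union bound over the cells yields
\begin{equation}
\Prob_0\Bigl(\max_\omega|\log r_\omega|>4\Bigr)\le2e\,bNv^3\le2e(dN)^{-2}.
\label{eq:cells}
\end{equation}

The bounds in \eqref{eq:code}, \eqref{eq:mixture} and \eqref{eq:cells} tend to zero as $d\to\infty$, uniformly in $N\ge8$.
For $d\ge d_0$, Chebyshev's inequality and \eqref{eq:posterior} show that, with probability at least $3/4$,
\[
|\bar T-1|\le\tfrac14,\qquad|T-\bar T|\le\tfrac14,\qquad
\max_\omega|T_\omega-\bar T_\omega|\le1,\qquad\max_\omega\bar T_\omega\le e^8\bar T.
\]
We may therefore fix $(G,z)$ so that $\mathcal E=\{T\ge1/2,\ \max_\omega T_\omega\le2e^8\}$ satisfies $\Prob_0(\mathcal E)\ge3/4$.
This choice does not depend on the algorithm.

Let $\mathcal E'=\{\bar g\le t/(16e^8)\}$.
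On $\mathcal E\cap\mathcal E'$,
\[
N^{-d}\sum_uR_{J^u}\bar g_{J^u}=\frac1{bN}\sum_\omega g(\omega)T_\omega\le t/8.
\]
The indices with $\bar g_{J^u}\ge t/2$ thus contribute at most $1/4$ to $T$, so the other indices contribute at least $1/4$.
Taking expectations and using \eqref{eq:altvalid},
\[
\tfrac14\Prob_0(\mathcal E\cap\mathcal E')\le N^{-d}\sum_u\Prob_{J^u}(\bar g_{J^u}<t/2)\le\gamma.
\]
Hence $\Prob_0(\mathcal E')\le1/4+4\gamma\le1/2$.
By \eqref{eq:nullusage}, $U(\hat h)\ge ct$ with probability at least $1/2$.
Since $t\ge c\min\{1,\sqrt{d\zeta/(n\alpha\delta)}\}$, the proof is complete. \qed

\subsection*{S2. Concentration bounds}

We use three published results.
Write $\mathcal N$ for covering numbers and $\hat P$ for the empirical measure of $m$ independent observations.
\begin{enumerate}
\item[(i)] A $[0,1]$-valued class of pseudo-dimension $D$ satisfies $\mathcal N(u,L_1(Q))\le e(D+1)(2e/u)^D$ for every probability measure $Q$ and $u\in(0,1]$~\citep{haussler1995}.
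\item[(ii)] Suppose that all members of a class satisfy $|f|\le b$ and $Pf^2\le r^2\le b^2$, and put $S=\sup_f|\hat Pf-Pf|$.
If $\mathcal N(ub,L_2(Q))\le(a/u)^v$ for all finitely supported $Q$ and $u\in(0,1]$, with $a\ge e$ and $v\ge1$, then $\E S\le C(r\sqrt{\kappa'/m}+b\kappa'/m)$, where $\kappa'=v\log(ab/r)$~\citep[Corollary 5.1]{cck2014}.
\item[(iii)] For the same $S$ and any $z>0$, we have $S\le2\E S+C(r\sqrt{z/m}+bz/m)$ with probability at least $1-e^{-z}$~\citep{bousquet2002}.
\end{enumerate}

\begin{lemma}
\label{lem:conc}
Let $\cF$ be a $[0,b]$-valued class with $\log\mathcal N(ub,L_1(Q))\le V_0+V\log(e/u)$ for all $Q$ and $u\in(0,1]$, where $V_0\ge0$ and $V\ge1$.
Fix $\sigma\in(0,b]$ and $\theta\in(0,1/b]$, and put $\kappa=V_0+V\log(eb/\sigma)+\log(1/\gamma)$.
With probability at least $1-\gamma/8$,
\[
|\hat Pf-Pf|\le\theta(Pf^2+\sigma^2)+\frac{C\kappa}{\theta m}\qquad\text{for all }f\in\cF.
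\]
\end{lemma}

\begin{proof}
Since $\|f-f'\|_2^2\le b\|f-f'\|_1$, every subclass satisfies the covering condition in (ii) with $v=2V$ and $a=2e^{1+V_0/(2V)}$.
Apply (ii) and (iii) to $\{f:Pf^2\le r^2\}$ for $r=\min\{2^j\sigma,b\}$, $0\le j\le\lceil\log_2(b/\sigma)\rceil$.
A union bound with $z=C\kappa$ gives $S\le C(r\sqrt{\kappa/m}+b\kappa/m)$ at all these levels, with probability at least $1-\gamma/8$.
Each $f$ belongs to a level with $r^2\le4(Pf^2+\sigma^2)$.
The claim follows from the arithmetic--geometric mean inequality and $b\le1/\theta$.
\end{proof}

From now on assume $\eta\le1/100$.
Then $m\ge n/5$, and the definition of $\eta$ gives
\begin{equation}
D\zeta+\log M+\frac{d\zeta+\log(1/\gamma)}{\delta}\le\frac{5m\alpha\eta^2}{C_\star^2}.
\label{eq:budget}
\end{equation}
Consider a $[0,1]$-valued class with $V_0,V\le Cd$.
Apply Lemma~\ref{lem:conc} with $\theta=\eta$ and $\sigma^2=\alpha\delta/2$.
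For large $C_\star$, with probability at least $1-\gamma/8$, all its members satisfy
\begin{equation}
|\hat Pf-Pf|\le\eta(Pf+\alpha\delta).
\label{eq:rel}
\end{equation}
This is a relative approximation bound of the type proved by \citet{li2001}.
For products of $[0,1]$-valued classes, covering numbers multiply and radii add.
By (i), the bound \eqref{eq:rel} therefore applies jointly to
\[
\ind_A,\quad\varphi\ind_A,\quad L\ind_A\ind\{s<\tau\},\quad\ind_{A\setminus B},\quad\varphi\ind_{A\setminus B}
\qquad(A,B\in\fX,\ \tau\in[-\infty,\infty]),
\]
for any one fixed $[0,1]$-valued function $\varphi$.

\subsection*{S3. Proof of Theorem~\ref{thm:upper}}

The router $0$ is always valid, so only the case $\eta\le1/100$ needs proof.
Each lemma below is conditional on the earlier blocks and on the conclusions already obtained for them.

\begin{lemma}[Screening]
\label{lem:screen}
With probability at least $1-\gamma/8$, the family $\hat\fX$ contains every $A\in\fX$ with $P(A)\ge\delta$, every $A\in\hat\fX$ satisfies
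\[
P(A)\ge\delta',\qquad|p_A-P(A)|\le3\eta P(A),\qquad P(Lh_1\ind_A)\le\alpha P(A),
\]
and $U(h_1)\le U(h^\star_{\delta'})+14\eta$.
\end{lemma}

\begin{proof}
Use \eqref{eq:rel} on the first block.
If $P(A)\ge\delta$, then $p_A\ge(1-2\eta)\delta$.
If $A\in\hat\fX$, then $(1+\eta)P(A)\ge(1-3\eta)\delta$.
Thus $P(A)\ge\delta'\ge\delta/2$, and the bound on $|p_A-P(A)|$ follows.
For $A\in\hat\fX$ and any $f$ satisfying \eqref{eq:rel}, we obtain
\begin{equation}
Pf\le\alpha P(A)\quad\Longrightarrow\quad\hat Pf\le(1+3\eta)\alpha P(A)\le(1+7\eta)\alpha p_A.
\label{eq:feasible}
\end{equation}
Hence $\hat\tau(A)\ge\tau^\star(A)$ and $(1+14\eta)h_1\ge h^\star_{\delta'}$, which proves the usage bound.

By left continuity, $f=L\ind_A\ind\{s<\hat\tau(A)\}$ satisfies $P_1f\le(1+7\eta)\alpha p_A$.
Then \eqref{eq:rel} gives
\[
Pf\le\frac{(1+7\eta)(1+3\eta)+2\eta}{1-\eta}\,\alpha P(A)\le(1+14\eta)\alpha P(A).
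\]
Since $(1+14\eta)Lh_1\ind_A\le f$, the risk bound follows.
\end{proof}

If $\hat\fX$ is empty on this event, then $\hat h=1$ is valid and has usage zero.
We may therefore assume that $\hat\fX$ is nonempty.

\begin{lemma}[Fitting]
\label{lem:fit}
With probability at least $1-2\gamma/8$, we have $U(\tilde h)\le U^\star_{\delta'}+21\eta$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:screen}, there is $h^\circ\in\conv(\cG)$, not depending on the second block, such that $U(h^\circ)\le U^\star_{\delta'}+14\eta$ and $P(Lh^\circ\ind_A)\le\alpha P(A)$ for all $A\in\hat\fX$.
Indeed, one can take $h_1$ or a nearly optimal $\delta'$-valid member of $\conv(\cH\cup\{0\})$.
By \eqref{eq:rel} with $\varphi=Lh^\circ$ and \eqref{eq:feasible}, the router $h^\circ$ satisfies \eqref{eq:fit} with probability at least $1-\gamma/8$.
Lemma~\ref{lem:conc} with $b=\sigma=1$ and $\theta=\eta$, together with \eqref{eq:budget}, gives $\sup_{h\in\cG}|P_2h-Ph|\le3\eta$ with the same probability.
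This bound extends to $\conv(\cG)$, so $U(\tilde h)\le U(h^\circ)+7\eta$.
\end{proof}

The next lemma is the reason that the complexity of $\cH$ is not divided by $\delta$.
Let
\[
\Lambda=\conv\{a_A:A\in\hat\fX\},\qquad\phi(z)=\frac z{1+\eta z}.
\]
The proof reduces $\Lambda$ to averages of about $2/\delta$ sets by Maurey's sampling method~\citep{pisier1981}.
For this particular $\phi$, the reduction loses only a factor $1+\eta$.

\begin{lemma}[Damped risks generalize]
\label{lem:key}
With probability at least $1-\gamma/8$, all $h\in\conv(\cG)$ and $\lambda\in\Lambda$ satisfy
\begin{equation}
P\{Lh\,\phi(\lambda)\}\le(1+\eta)\{P_2(Lh\lambda)+\alpha\eta\}.
\label{eq:key}
\end{equation}
In particular, $P\{Z\phi(\lambda)\}\le(1+10\eta)\alpha$ for all $\lambda\in\Lambda$.
\end{lemma}

\begin{proof}
Put $k=\lceil2/\delta\rceil$ and $\psi(z)=\min\{z,2/\eta\}$.
Let $\cF$ consist of the functions
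\[
f=Lh\,\psi(\mu),\qquad h\in\cG,\quad\mu=\sum_{j=1}^kc_j\ind_{A_j},\quad c_j\in[0,1],\quad A_j\in\fX.
\]
They take values in $[0,b]$, where $b=\min\{k,2/\eta\}\ge1$.
Approximating $h$, each $c_j$ and each $\ind_{A_j}$ to within $u/(3k)$ approximates $f$ to within $u$ in $L_1(Q)$.
Thus Lemma~\ref{lem:conc} applies with $V=C(D+kd)$ and $V_0=\log M+V\log(3k)$.
Take $\sigma^2=\alpha$ and $\theta=\eta/4$.
By \eqref{eq:budget},
\[
\kappa\le C\{\log M+(D+d/\delta)\zeta+\log(1/\gamma)\}\le Cm\alpha\eta^2/C_\star^2.
\]
For large $C_\star$, we obtain $P(f-\eta f^2/4)\le P_2f+\alpha\eta$ for all $f\in\cF$.

We have $\psi-\eta\psi^2/4\ge\phi$.
For $\eta z\le2$ this follows from $(1-\eta z/4)(1+\eta z)\ge1$, and for $\eta z>2$ the left side equals $1/\eta$.
Since $0\le Lh\le1$ and $\psi(\mu)\le\mu$, it follows that
\begin{equation}
P\{Lh\,\phi(\mu)\}\le P_2(Lh\mu)+\alpha\eta
\label{eq:sparse}
\end{equation}
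for all $h$ and $\mu$ as above.

Now fix $\lambda\in\Lambda$, and draw $A_1,\dots,A_k$ independently from its mixing distribution.
Because $a_A\le k$, the function $\mu=k^{-1}\sum_ja_{A_j}$ has the form above.
Write $\E'$ for expectation over these draws, so that $\E'\mu=\lambda$.
At each input, symmetry, independence and Jensen's inequality give
\[
\E'\phi(\mu)=\E'\frac{a_{A_1}}{1+\eta\mu}
\ge\E'\frac{a_{A_1}}{1+\eta+\eta k^{-1}\sum_{j\ge2}a_{A_j}}
\ge\frac{\lambda}{1+\eta+\eta\lambda}\ge\frac{\phi(\lambda)}{1+\eta}.
\]
Averaging \eqref{eq:sparse} proves \eqref{eq:key} for $h\in\cG$, and linearity extends it to $\conv(\cG)$.
The last claim follows from \eqref{eq:fit} and $(1+\eta)(1+8\eta)\le1+10\eta$.
\end{proof}

\begin{lemma}[Representatives]
\label{lem:net}
We have $\log|\cB|\le Cd\zeta$.
With probability at least $1-\gamma/8$, every $A\in\hat\fX$ has a representative $B\in\cB$ such that $P(A\triangle B)\le3\alpha\delta$ and
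\[
P\{(Zw-\alpha)\ind_A\}\le P\{(Zw-\alpha)\ind_B\}+17\eta\alpha\delta
\]
for every function $w$ with $0\le1-w\le\min\{1,2\eta/\delta\}$.
\end{lemma}

\begin{proof}
The selected sets are more than $\alpha\delta^2$ apart in $L_1(P_3)$, so (i) bounds their number.
Let $B$ be the set whose selection discarded $A$.
Then
\[
P_3(A\triangle B)\le\alpha\delta^2,\qquad P_3\{(Z-\alpha)(\ind_A-\ind_B)\}\le0.
\]
Use \eqref{eq:rel} on the third block with $\varphi=Z$.
Applied to $\ind_{A\setminus B}$ and $\ind_{B\setminus A}$, it gives
\[
P(A\triangle B)\le\frac{\alpha\delta^2+2\eta\alpha\delta}{1-\eta}\le\alpha\delta(2\delta+3\eta)\le3\alpha\delta.
\]
Applied to these two indicators and to their products with $Z$, it gives
\[
P\{(Z-\alpha)(\ind_A-\ind_B)\}\le\eta\{2P(A\triangle B)+4\alpha\delta\}\le10\eta\alpha\delta.
\]
Replacing $Z$ by $Zw$ changes the left side by at most $\min\{1,2\eta/\delta\}\,\alpha\delta(2\delta+3\eta)\le7\eta\alpha\delta$.
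\end{proof}

\begin{lemma}[Thinning]
\label{lem:thin}
With probability at least $1-2\gamma/8$, every $B\in\cB$ satisfies $P(Z\bar w\ind_B)\le(1+17\eta)\alpha P(B)$.
\end{lemma}

\begin{proof}
The functions $\lambda_t\in\Lambda$ and $w_t$ are determined before the $t$th observation.
At that observation, the total weight is multiplied by $1+\nu Z_t\phi(\lambda_t(X_t))$.
By Lemma~\ref{lem:key}, this factor has conditional mean at most $1+\nu(1+10\eta)\alpha$.
Markov's inequality shows that, with probability at least $1-\gamma/8$,
\begin{equation}
\log\sum_{B\in\cB}W_{m+1}(B)\le m\nu(1+10\eta)\alpha+\log(8|\cB|/\gamma).
\label{eq:up}
\end{equation}

Fix $B\in\cB$.
The variable $Y_t=\nu Z_tw_t(X_t)a_B(X_t)$ lies in $[0,\eta]$, so $(1+Y_t)^{-1}\le1-Y_t/(1+\eta)$.
Its conditional mean is $\nu P(Zw_ta_B)$.
Therefore
\[
\frac1{W_{t+1}(B)}\exp\Bigl\{\frac\nu{1+\eta}\sum_{j\le t}P(Zw_ja_B)\Bigr\},\qquad t=0,\dots,m,
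\]
is a nonnegative supermartingale starting at one.
With probability at least $1-\gamma/8$, all $B\in\cB$ thus satisfy
\begin{equation}
\frac{m\nu}{1+\eta}P(Z\bar wa_B)\le\log W_{m+1}(B)+\log(8|\cB|/\gamma).
\label{eq:down}
\end{equation}
By Lemma~\ref{lem:net} and \eqref{eq:budget}, $2\log(8|\cB|/\gamma)\le m\nu\alpha\eta$ for large $C_\star$.
Combining \eqref{eq:up} and \eqref{eq:down} gives $P(Z\bar wa_B)\le(1+\eta)(1+11\eta)\alpha\le(1+13\eta)\alpha$.
Multiplying by $p_B\le(1+3\eta)P(B)$ proves the claim.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:screen}--\ref{lem:thin} hold together with probability at least $1-7\gamma/8$.
Let $A\in\fX$ have $P(A)\ge\delta$.
Then $A\in\hat\fX$, and its representative $B$ satisfies $P(B)\le P(A)+3\alpha\delta\le4P(A)$.
Since $1-w_t\le\eta\lambda_t\le2\eta/\delta$, Lemma~\ref{lem:net} applies to $\bar w$.
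Together with Lemma~\ref{lem:thin}, it gives
\[
P\{(Z\bar w-\alpha)\ind_A\}\le17\eta\alpha\{P(B)+\delta\}\le85\eta\alpha P(A).
\]
Hence $P(L\hat h\ind_A)\le\alpha P(A)$, and $\hat h$ is $\delta$-valid.

By Lemma~\ref{lem:screen}, $Pa_B\le2$ for every $B\in\cB$, so $P(1-\bar w)\le2\eta$.
Lemma~\ref{lem:fit} now yields
\[
U(\hat h)\le U(\tilde h)+2\eta+85\eta\le U^\star_{\delta'}+108\eta.\qedhere
\]
\end{proof}

\subsection*{S4. Remaining proofs}

\begin{proof}[Proof of Proposition~\ref{prop:round}]
Condition on the event of probability $1-7\gamma/8$ above.
Put $h=(1-\eta)\hat h$ and $p_0=\alpha\delta/n$, and let $h'$ be the rounded router.
For $A\in\fX\cup\{\emptyset\}$, the variable $P\{L(h'-h)\ind_A\}$ is a sum of independent centered terms, one for each cell $F$.
By Hoeffding's lemma, its increment between $A$ and $B$ is sub-Gaussian with variance proxy
\[
\sum_FP\{F\cap(A\triangle B)\}^2\le p_0P(A\triangle B).
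\]
Dudley's entropy bound, in its tail form, and (i) show that its supremum is at most $C\sqrt{p_0\{d+\log(1/\gamma)\}}\le\eta\alpha\delta$ with probability at least $1-\gamma/16$.
On a set of mass at least $\delta$, the slack $\eta\alpha P(A)$ of $h$ absorbs this error.
Hoeffding's inequality also gives $P(h-h')\le\eta$ with probability at least $1-\gamma/16$.
Hence $U(h')\le U(\hat h)+2\eta$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:group} and~\ref{cor:local}]
A family of $K$ groups has VC dimension at most $\log_2K$.
In a set shattered by the threshold class, each point can be deferred while all the others are not.
That point must then be the unique score maximizer among the points of the set lying in some $G_k$.
There are at most $K$ such points, so $D\le K$.
Euclidean balls in $\mathbb R^p$ have VC dimension $p+1$.
Both corollaries follow from Theorem~\ref{thm:upper} with $M=1$.
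\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:compare}]
Call $A\in\fX$ admissible if $P(A)\ge\delta$.
On the union $\cX_\delta$ of the admissible sets, let $\tau^\star(x)$ be the infimum of $\tau^\star(A)$ over admissible $A\ni x$.
The hypotheses in question state that every admissible $A$ has finite $\tau^\star(A)$, that $2\eta_n/\lambda_0\le t_0$, and that for $u\in[0,t_0]$,
\[
P(L\ind_A\ind\{s<\tau^\star(A)-u\})\le(\alpha-\lambda_0u)P(A),\qquad
P\{x\in\cX_\delta:|s(x)-\tau^\star(x)|\le u\}\le C_0u^\beta.
\]
The definition of $\tau^\star(A)$ gives $P(L\ind_A\ind\{s\le\tau^\star(A)\})\ge\alpha P(A)\ge\alpha\delta$.
Thus the infimum $\tau_0$ of the admissible thresholds is finite.
Given $u\in(0,t_0]$, choose an admissible $A$ with $\tau^\star(A)\le\tau_0+u$.
The set $\{x\in A:\tau^\star(A)-u\le s(x)\le\tau^\star(A)\}$ has mass at least $\delta\lambda_0u$.
On it, both $s(x)$ and $\tau^\star(x)$ lie in $[\tau^\star(A)-u,\tau^\star(A)]$.
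Hence $C_0u^\beta\ge\delta\lambda_0u$.
Letting $u\to0$ gives $\beta\le1$, and taking $u=2\eta_n/\lambda_0$ gives the second assertion.
\end{proof}

\end{document}
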